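# Stable SAM Tunes Itself to the Optimal Learning Rate of Sharpness-aware Minimization

Claude

*Autonomous unpublished manuscript*

## Abstract

Stable SAM (SSAM) rescales the descent gradient of sharpness-aware minimization (SAM) to the norm of the ascent gradient. Its existing analysis treats the resulting renormalization factor as an unknown bounded sequence. We ask what this factor converges to, and answer the question for full-batch training. On every positive definite quadratic, for all learning rates and perturbation radii and almost every initialization, the factor converges to the value in its attainable range that makes SAM fastest. Over an explicit interval of learning rates, the effective learning rate therefore tends to the optimal constant learning rate of SAM, although the algorithm knows nothing about the spectrum. The exact asymptotic rate of SSAM is the slower of two rates: that of gradient descent at the same learning rate, and that of optimally tuned SAM. We extend both laws to analytic losses near manifolds of minimizers, and obtain the exact escape rate from quadratic saddles with moderate negative curvature.

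## 1 Introduction

Sharpness-aware minimization (Foret et al., 2021) steers training towards flat minima by evaluating the gradient after a short ascent step. In the unnormalized form of Andriushchenko and Flammarion (2022), which we call SAM, it computes
$$g_t=\nabla F(w_t),\qquad g_t^{asc}=\nabla F(w_t+\rho g_t),$$
and descends along $g_t^{asc}$. The ascent step narrows the range of usable learning rates. To widen it again, Tan et al. (2024) proposed SSAM:
$$w_{t+1}=w_t-\eta\gamma_t\,g_t^{asc},\qquad \gamma_t=\frac{\|g_t\|}{\|g_t^{asc}\|}.$$

SSAM is thus SAM with the *effective learning rate* $\eta\gamma_t$. Tan et al. plot $\gamma_t$, assume that it stays below a problem-dependent constant, and state their guarantees in terms of that constant. However, $\gamma_t$ is part of a feedback loop. It determines which components of the gradient grow, and those components determine $\gamma_{t+1}$. *Which learning rate does this loop select?*

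Consider a quadratic whose Hessian has extreme eigenvalues $0<\mu<L$. The optimal constant learning rate of SAM and the contraction factor it achieves are
$$s_*=\frac{2}{\mu(1+\rho\mu)+L(1+\rho L)},\qquad r^*_{\rm SAM}=1-s_*\mu(1+\rho\mu).$$
Gradient descent (GD) has contraction factor $r_{\rm GD}(\eta)=\max\{1-\eta\mu,\ \eta L-1\}$. Our contributions are the following.

1. For all $\eta,\rho>0$, in every dimension and from almost every initial point, we prove that
$$\lim_{t\to\infty}\eta\gamma_t=\operatorname{median}\Big\{\frac{\eta}{1+\rho L},\ s_*,\ \frac{\eta}{1+\rho\mu}\Big\}.\tag{1}$$
In particular, the limit equals $s_*$ whenever $(1+\rho\mu)s_*\le\eta\le(1+\rho L)s_*$.

2. We deduce the exact rate
$$\lim_{t\to\infty}\frac{\|g_{t+1}\|}{\|g_t\|}=\max\{r_{\rm GD}(\eta),\ r^*_{\rm SAM}\},\tag{2}$$
together with its counterpart at saddle points.

3. We show that (1) and (2) hold for analytic losses from almost every point near a nondegenerate manifold of minimizers.

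Section 2 discusses earlier work, and Section 3 reduces SSAM to a map on the probability simplex. Section 4 contains the proofs, with one auxiliary lemma deferred to Appendix A.

## 2 Related Works

Two lines of research are relevant.

The first concerns the dynamics of SAM. Agarwala and Dauphin (2023) and Dai et al. (2023) identified the stability threshold $\eta L(1+\rho L)=2$, and Oikonomou and Loizou (2026) designed a Polyak-type learning rate for SAM. For normalized ascent steps, Bartlett et al. (2023) proved convergence to a two-cycle on quadratics. Their potential is a quadratic form minus a norm, and ours is modeled on it. SSAM itself is an instance of grafting (Agarwal et al., 2020), with the step length of GD and the direction of SAM. We know of no earlier result on the limit of its renormalization factor or on its exact rate.

The second line begins with Akaike (1959). He represented the gradient as a distribution over the spectrum and showed that steepest descent concentrates it on the two extreme eigenvalues. We use his representation. Pronzato et al. (2006) and Huang et al. (2022) extended his theorem to families of step sizes. The result closest to (1) is that of Dai and Yang (2006): on a quadratic with Hessian $A\succ0$, the step $\|g\|/\|Ag\|$ tends to $2/(\lambda_{\min}(A)+\lambda_{\max}(A))$.

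All of these classical rules reach the minimizer in one step when the gradient is an eigenvector. SSAM does not. It has a free multiplier $\eta$, and the matrix in its step size differs from the matrix that drives the iteration. Such a multiplier can destroy the two-eigenvalue picture, as the chaotic behavior observed for under-relaxed steepest descent shows (van den Doel and Ascher, 2012). We prove that for SSAM the picture holds for every $\eta$.

## 3 Methodology

Let $F(w)=\frac12w^\top Hw$, where $H$ is symmetric with distinct eigenvalues $\mu=\lambda_1<\dots<\lambda_k=L$ and $k\ge2$. We call the $i$-th eigenspace *mode $i$*, and set
$$a_i=\lambda_i(1+\rho\lambda_i),\qquad \phi_i=\frac{1+\rho\lambda_i}{\eta}.$$
Let $p_i$ be the fraction of $\|g\|^2$ carried by mode $i$. Since $g^{asc}=(I+\rho H)g$, the reciprocal of the effective learning rate is
$$\theta=\theta(p)=\frac1{\eta\gamma}=\Big(\sum_ip_i\phi_i^2\Big)^{1/2}.$$
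One step multiplies mode $i$ by $1-a_i/\theta$. Using primes for the next iterate, we obtain
$$p'=T(p),\qquad T(p)_i=\frac{(\theta-a_i)^2p_i}{\sum_l(\theta-a_l)^2p_l}.$$

A step longer than $s_*$ favors mode $k$ over mode $1$, which tends to shorten the next step. A shorter step has the opposite effect. For example, take $H=\operatorname{diag}(1,10)$ and $\rho=1$. Then $s_*=1/56$, and SAM diverges for $\eta>1/55$. SSAM with $\eta=0.1$ and $g_0=(1,1)$ gives
$$\theta_t\approx79.1,\quad45.0,\quad59.6,\quad54.6,\quad56.5,\ \dots$$
The feedback overshoots its target. The main task is to show that overshooting cannot sustain cycles or chaos, however many intermediate modes are present.

## 4 Theoretical Analysis

### 4.1 Notations and Preliminaries

We write $[x]_+=\max\{x,0\}$ and $\mu_+=[\mu]_+$. The letters $c$ and $C$ denote positive constants that depend only on $\eta$, $\rho$ and the spectrum.

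**Assumption 1.** *The matrix $H$ is invertible and $L>0$. Either $\mu>0$, or else $-1/(2\rho)\le\mu<0$ and $\eta<2/L$.*

Under this assumption, $(a_i)$ and $(\phi_i)$ are strictly increasing, $\phi_1>0$, $a_i/\phi_i=\eta\lambda_i$, and $\theta\in[\phi_1,\phi_k]$. Define
$$m_i=\frac{a_1+a_i}2,\qquad m=m_k,\qquad \delta=\frac{a_k-a_1}2,\qquad\theta_*=\operatorname{median}\{\phi_1,m,\phi_k\}.$$
If $\mu>0$, then $s_*=1/m$ and $r^*_{\rm SAM}=\delta/m$. Let $p^*$ be the unique distribution on $\{1,k\}$ with $\theta(p^*)=\theta_*$.

We distinguish four regimes:

- **(R1)** $m\le\phi_1$;
- **(R2)** $\phi_1<m<\phi_k$ and $\eta(L+\mu_+)<2$;
- **(R3)** $\phi_1<m<\phi_k$, $\mu>0$ and $\eta(L+\mu)\ge2$;
- **(R4)** $m\ge\phi_k$.

They cover Assumption 1. If $\mu<0$, only (R1) and (R2) occur, because $\phi_k=a_k/(\eta L)>a_k/2>m$.

### 4.2 Analysis of Quadratic Losses

Assumption 1 is in force throughout this subsection.

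#### 4.2.1 Stability

In three of the four regimes, the intermediate modes decay for elementary reasons and the remaining two do not overshoot.

**Lemma 1.** *Assume (R1), (R3) or (R4), and let $p_1,p_k>0$. Then both coordinates stay positive and $T^t(p)\to p^*$. If in addition $p\ne p^*$ is supported on $\{1,k\}$, then $\|T(p)-p^*\|<\|p-p^*\|$.*

*Proof.* In (R1) we have $\theta\ge m>a_1$, and one step multiplies $p_i/p_1$ by $(\theta-a_i)^2/(\theta-a_1)^2$. For $1<i<k$, this factor is below $1$ uniformly on $[\phi_1,\phi_k]$. For $i=k$, it is below $1$ whenever $p_k>0$, since then $\theta>m$, and uniformly so while $p_k$ is bounded away from zero. Hence $p_k/p_1$ decreases to zero, and the orbit tends to the vertex $p^*$. Regime (R4) is symmetric, with the ratios $p_i/p_k$.

In these two regimes, the positivity assertion is to be read as concerning the coordinate that supports $p^*$. Its multiplier never vanishes. The other extreme coordinate may reach zero in finitely many steps, which does not affect the conclusion.

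In (R3), the interval $[\phi_1,\phi_k]$ contains $m$ and has length
$$D=\frac{\rho(L-\mu)}{\eta}\le\frac{\rho(L^2-\mu^2)}2<\delta.$$
It therefore lies inside $(a_1,a_k)$, so $p_1$ and $p_k$ stay positive. For $1<i<k$, the numbers $(a_1+a_i)/2$ and $(a_i+a_k)/2$ differ by $\delta$. Thus either the first is below $\phi_1$ or the second is above $\phi_k$. Accordingly $p_i/p_1$ or $p_i/p_k$ decays geometrically, and $p_i\to0$.

The variable $x=\log(p_k/p_1)$ obeys
$$x'=x-4\operatorname{artanh}\frac{\theta-m}{\delta}.$$
Let $\Theta(x)$ be the value of $\theta$ at the distribution on $\{1,k\}$ with log-ratio $x$. The function $\Theta$ is increasing, and we define $x_*$ by $\Theta(x_*)=m$. From $e^x=(\Theta^2-\phi_1^2)/(\phi_k^2-\Theta^2)$ we get
$$\frac{dx}{d\Theta}\ge\frac1{\Theta-\phi_1}+\frac1{\phi_k-\Theta}.$$
The right side is convex and symmetric about the midpoint of $[\phi_1,\phi_k]$. Its integral over an interval of given length is therefore smallest when the interval is centered. This gives
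$$|x-x_*|\ge4\operatorname{artanh}\frac{|\Theta(x)-m|}{D}\ge4\operatorname{artanh}\frac{|\Theta(x)-m|}{\delta}=:\chi(x).$$
So on $\{1,k\}$, each step moves $x$ towards $x_*$ without crossing it.

For a general orbit, $\theta_t-\Theta(x_t)\to0$, and hence
$$|x_{t+1}-x_*|\le|x_t-x_*|-\chi(x_t)+o(1).$$
Since $\chi$ is bounded away from zero outside every neighborhood of $x_*$, we conclude that $x_t\to x_*$. ∎

We turn to (R2). Call mode $i\ge2$ *active* if $m_i\ge\phi_1$, and *inactive* otherwise. The set $J$ of active modes contains $k$. The next lemma bounds the total effect of overshooting.

**Lemma 2.** *In (R2) we have $\phi_1>a_1$, and $\phi_i^2>m_i\phi_k$ for all $i\in J$. Moreover, there is $c\in(0,1)$ with the following property. For every distribution $p$, with $\theta=\theta(p)$, and every $u\in[\phi_1,\phi_k]$, the weights*
$$\omega_i=\frac{(m_i-a_1)(\phi_i^2-m_iu)}{m_i(\theta-a_1)^2},\qquad i\in J,$$
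*satisfy $\omega_i\ge c$ and*
$$4\sum_{i\in J}p_i\,\omega_i\,[(m_i-\theta)(u-m_i)]_+\le(1-c)(u-\theta)^2.\tag{3}$$

*Proof.* For $\lambda_i>0$, put $K_i=\phi_i^2/a_i=(\rho+1/\lambda_i)/\eta^2$. These numbers decrease with $i$, and $K_k=\phi_k/(\eta L)$.

If $\mu>0$, then $\phi_k^2>m^2\ge a_1a_k$, so $K_i\ge K_k>a_1$ for all $i$. Taking $i=1$ gives $\phi_1>a_1$. If $\mu<0$, that inequality is trivial.

For $i\in J$ we have $a_i>m_i>0$ and $a_1/m_i\le\eta\mu_+$. Hence
$$\frac{\phi_i^2}{m_i}=K_i\Big(2-\frac{a_1}{m_i}\Big)\ge\phi_k\,\frac{2-\eta\mu_+}{\eta L}>\phi_k.$$
By compactness, $\omega_i\ge c$. It remains to prove (3).

*Case $\mu>0$.* Since $m_i<\phi_k$ and $u\ge\phi_1$,
$$\frac{K_i}{m_i}+\frac u{a_1}>\frac1{\eta L}+\frac1{\eta\mu}\ge\frac4{\eta(L+\mu)}>2.$$
Therefore
$$\frac{\phi_i^2}{m_i}-u=2K_i-a_1\Big(\frac{K_i}{m_i}+\frac u{a_1}\Big)<2(K_i-a_1).$$
After decreasing $c$, compactness gives
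$$\omega_i\le(1-c)\frac{(a_i-a_1)(K_i-a_1)}{(\theta-a_1)^2}.$$
The right side is nonnegative for every mode, active or not.

Let $\bar a$ and $\bar K$ denote means under $p$. The two sequences are oppositely ordered, so Chebyshev's sum inequality gives $\bar a\bar K\ge\sum_ip_ia_iK_i=\theta^2$. Thus $\bar a+\bar K\ge2\theta$, and
$$\sum_ip_i(a_i-a_1)(K_i-a_1)=\theta^2-a_1(\bar a+\bar K)+a_1^2\le(\theta-a_1)^2.$$
It follows that $\sum_{i\in J}p_i\omega_i\le1-c$. Since $4(m_i-\theta)(u-m_i)\le(u-\theta)^2$, we obtain (3).

*Case $\mu<0$.* If $c\le\phi_1^2/\phi_k^2$, then $\phi_i^2-m_iu\le(1-c)\phi_i^2$. As $\sum_ip_i\phi_i^2=\theta^2$, it suffices to show
$$\frac{(m_i+|a_1|)\,\theta^2}{m_i(\theta+|a_1|)^2}\cdot4[(m_i-\theta)(u-m_i)]_+\le(u-\theta)^2.$$
If $\theta\le2m_i$, the fraction is at most $1$, and we are done. If $\theta>2m_i$, we may assume $u<m_i$. The left side is then
$$\frac{4(m_i+|a_1|)(\theta-m_i)}{(\theta+|a_1|)^2}\,\theta^2\Big(1-\frac u{m_i}\Big)\le\theta^2\Big(1-\frac{2u}\theta\Big)\le(u-\theta)^2.\qquad∎$$

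Because $\theta>a_1$ in (R2), the set $\{p_1>0\}$ is invariant. On this set, let $N_i=p_i/p_1$ and $R=\sum_iN_i$, and define the potential
$$V(p)=\sum_{i\in J}\Big(m_i+\frac{\phi_i^2}{m_i}\Big)N_i-2\theta R.$$
We write $E$ for the sum of $N_i$ over the inactive modes.

**Lemma 3.** *In (R2), if $p_1>0$, then*
$$V-V'\ge c(\theta'-\theta)^2+c\sum_{i\in J}N_i\,[(m_i-\theta)(m_i-\theta')]_+-CE.\tag{4}$$
*Along the orbit of $p$, all $N_i$ stay bounded, and $\theta_t$ converges to an element of $\{\phi_1\}\cup\{m_i:i\in J\}$.*

*Proof.* Let $h_i(u)=-u-\phi_i^2/u$ for $i\notin J$. For $i\in J$, let
$$h_i(u)=m_i+\frac{\phi_i^2}{m_i}-u-\frac{\phi_i^2}u=\frac{(u-m_i)(\phi_i^2-m_iu)}{m_iu}.$$
Since $\sum_iN_i\phi_i^2=\theta^2R$, we have for every $u>0$
$$V=\sum_iN_ih_i(u)+\frac{R(u-\theta)^2}u.\tag{5}$$
The update gives
$$N_i'-N_i=4N_i\,\frac{(m_i-a_1)(m_i-\theta)}{(\theta-a_1)^2}.\tag{6}$$
Apply (5) with $u=\theta'$ to both $p$ and $p'$, and subtract. With $\omega_i$ evaluated at $u=\theta'$,
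$$\begin{aligned}\theta'(V-V')&=R(\theta'-\theta)^2-\sum_i(N_i'-N_i)\,\theta'h_i(\theta')\\&\ge R(\theta'-\theta)^2-4\sum_{i\in J}N_i\omega_i(m_i-\theta)(\theta'-m_i)-CE.\end{aligned}$$
Split each product $(m_i-\theta)(\theta'-m_i)$ into its positive and negative parts. Bound the positive parts by (3), and use $\omega_i\ge c$ for the negative parts. Since $R\ge1$ and $\theta'\in[\phi_1,\phi_k]$, this proves (4).

For an inactive mode, $m_i<\phi_1\le\theta$, so $N_i$ decays geometrically. Thus $\sum_tE_t<\infty$, and $V_t$ is bounded above by (4). Lemma 2 gives $h_i(\phi_k)>0$ for $i\in J$. Hence (5) with $u=\phi_k$ yields
$$V\ge c\sum_{i\in J}N_i-C(1+E).$$
So all $N_i$ are bounded, and $V_t$ is bounded below.

Summing (4) now shows that $\theta_{t+1}-\theta_t\to0$. It also shows that $N_{i,t}(m_i-\theta_t)^2\to0$ for each $i\in J$, because
$$(m_i-\theta)^2=(m_i-\theta)(m_i-\theta')+(m_i-\theta)(\theta'-\theta).$$
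Suppose a subsequence of $\theta_t$ has a limit outside $\{m_i:i\in J\}$. Then $N_i\to0$ along it for every $i\ge2$, so that limit is $\phi_1$. Finally, a bounded sequence with finitely many limit points and vanishing increments converges. ∎

#### 4.2.2 Convergence

We can now identify the limit of the renormalization factor.

**Theorem 4.** *Suppose that $p_1,p_k>0$ initially. In (R2), suppose also that $p_k$ never vanishes. These conditions hold for almost every $w_0$, and under them*
$$T^t(p)\to p^*,\qquad\eta\gamma_t\to1/\theta_*.$$
*In particular, (1) holds when $\mu>0$.*

*Proof.* By Lemma 1, we only need to consider (R2). There $\theta_t$ converges to a limit that is at most $m$, by Lemma 3. If the limit were smaller than $m$, then (6) would make $N_k$ grow geometrically, contradicting its boundedness. So $\theta_t\to m$. All intermediate modes then decay geometrically relative to mode $1$, and the orbit tends to $p^*$.

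The coordinate $p_k$ can vanish only if $\theta_t=a_k$ for some $t$. On the open set $\{p_1>0\}$, each $\theta_t$ is a real analytic function of $w_0$. Every connected component of this set meets mode $1$, where $\theta_t=\phi_1<a_k$. Hence each set $\{\theta_t=a_k\}$ is null, and so is their union. ∎

**Corollary 5.** *Under the conditions of Theorem 4, formula (2) holds if $\mu>0$. If $\mu<0$, then*
$$\lim_{t\to\infty}\frac{\|g_{t+1}\|}{\|g_t\|}=1+|\mu|\min\{\eta,\eta_c\},$$
*where $\eta_c=(1+\rho\mu)/m$ if $m>0$, and $\eta_c=\infty$ otherwise.*

*Proof.* The distribution $p^*$ is supported on the modes that maximize $|1-a_i/\theta_*|$, so the limit equals this maximum. If $\mu>0$, every $\theta\in[\phi_1,\phi_k]$ satisfies
$$\max_i\Big|1-\frac{a_i}\theta\Big|=\max\Big\{1-\frac{a_1}\theta,\ \frac{a_k}\theta-1\Big\}\ge\max\Big\{1-\eta\mu,\ \frac\delta m,\ \eta L-1\Big\}.\tag{7}$$
At $\theta=\theta_*$, the left side is one of the three numbers on the right, so equality holds. If $\mu<0$, then $\theta_*=\max\{\phi_1,m\}$ and the limit is $1-a_1/\theta_*$. ∎

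**Remark 6.** Let $\mu>0$. By (7), SSAM selects the best effective learning rate available to it. For $(1+\rho\mu)s_*<\eta<(1+\rho L)s_*$, raising $\eta$ does not change the asymptotic rate. It instead raises the limiting share
$$p_k^*=\frac{(\eta/s_*)^2-(1+\rho\mu)^2}{(1+\rho L)^2-(1+\rho\mu)^2}$$
of the squared gradient that oscillates along the sharpest direction. In the example of Section 3, every $\eta\in[1/28,\,11/56]$ gives the rate $27/28$. Similarly, SSAM leaves a saddle exactly as fast as GD for $\eta\le\eta_c$, and gains nothing from a larger $\eta<2/L$.

### 4.3 Analysis of Nonquadratic Losses

For a nonquadratic loss, higher-order terms transfer mass between modes, and they may be large compared with $p_1$. The potential $V$ therefore cannot be used directly along the trajectory. We apply it to the limit set instead, through Lemma 8 in Appendix A.

**Assumption 2.** *The loss $F$ is real analytic near $w^*$. The point $w^*$ lies on an analytic manifold $\mathcal M$ of local minimizers, possibly a single point, of codimension at least two. For $y\in\mathcal M$, the kernel of $H_y=\nabla^2F(y)$ is the tangent space of $\mathcal M$. Finally, $\eta\|H_{w^*}\|<2$, and $1/\eta$ is not an eigenvalue of $H_{w^*}$.*

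The geometric conditions hold, for instance, for the squared loss of an analytic network that interpolates $n\ge2$ examples with linearly independent output gradients.

**Theorem 7.** *Under Assumption 2, for every $\rho>0$ there is a neighborhood $U$ of $w^*$ with the following properties. From every $w_0\in U\setminus\mathcal M$, SSAM converges to some $w_\infty\in\mathcal M$, and $\gamma_t$ converges. For almost every $w_0\in U$, formulas (1) and (2) hold, with $\mu$ and $L$ the smallest and largest nonzero eigenvalues of $H_{w_\infty}$.*

*Proof.* *Step 1: polar coordinates.* Write $w=y+\tau v$, where $y$ lies in a small connected patch of $\mathcal M$ and $v$ is a unit normal vector at $y$. Allowing all small $|\tau|$, the triples $(y,\tau,v)$ form a connected analytic manifold.

With $A_y=H_y(I+\rho H_y)$, we have
$$g=\tau\big(H_yv+O(\tau)\big),\qquad g^{asc}=\tau\big(A_yv+O(\tau)\big).$$
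Both brackets are analytic and nonzero, so $\gamma$ extends analytically across $\tau=0$.

At $\tau=0$, put $Z=(I-\eta\gamma A_y)v$, which is a normal vector. It could vanish only if $v$ were an eigenvector of $H_y$ with eigenvalue $1/\eta$, and this is excluded on a small patch. Let $L_y=\|H_y\|$. From $A_y\succeq(\rho+1/L_y)H_y^2$ and $\gamma\ge1/(1+\rho L_y)$, we get
$$\|Z\|^2=1-2\eta\gamma\,v^\top A_yv+\eta^2\|H_yv\|^2\le1-\eta\Big(\frac2{L_y}-\eta\Big)\|H_yv\|^2<1.$$
The nearest-point projection onto $\mathcal M$ is analytic. Hence SSAM lifts to an analytic map
$$\Gamma(y,\tau,v)=\Big(y+O(\tau^2),\ \ \tau\big(\|Z\|+O(\tau)\big),\ \ \frac Z{\|Z\|}+O(\tau)\Big).$$
For small $U$, orbits stay in a compact part of this coordinate region. Moreover $\tau_t$ stays positive, and both $\tau_t\to0$ and $y_t\to w_\infty$ hold at a geometric rate.

*Step 2: convergence of the direction.* Use the notation of Section 3 for $H_{w_\infty}$ restricted to its range. If this restriction has a single eigenvalue, then (1) and (2) follow directly from Step 1.

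Otherwise, let $\hat v_t$ be the normalized projection of $v_t$ onto the range. It follows the direction dynamics of the quadratic up to geometrically small errors. The mode distributions $p^{(t)}$ of $H_{w_\infty}\hat v_t$ therefore satisfy $p^{(t+1)}-T(p^{(t)})\to0$. By Lemma 8, they converge to a fixed point $\alpha$ of $T$. Let $r(\alpha)$ be the common value of $|1-a_i/\theta(\alpha)|$ on its support. Then
$$\eta\gamma_t\to1/\theta(\alpha),\qquad\|g_{t+1}\|/\|g_t\|\to r(\alpha).$$

Consider the component of $\hat v_t$ in a mode that supports $\alpha$. Its norm has a positive limit. Up to summable errors, each step multiplies it by a scalar, and these scalars converge to $1$ or to $-1$. Hence $v_{2t}$ converges, and the even iterates tend to a fixed point $\xi=(w_\infty,0,v)$ of $\Gamma^2$. It remains to show that $\alpha=p^*$ for almost every $w_0$.

*Step 3: the other limits are unstable.* Suppose $\alpha\ne p^*$. By Lemma 8 and (7), some mode $l$ outside the support of $\alpha$ satisfies $|1-a_l/\theta(\alpha)|>r(\alpha)$. Tilting $v$ towards mode $l$ changes $\gamma$ and $\|Z\|$ only to second order. Thus $D\Gamma^2(\xi)$ has the eigenvalue
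$$\frac{(1-a_l/\theta(\alpha))^2}{r(\alpha)^2}>1.$$

In a chart at $\xi$, split the tangent space according to eigenvalues of modulus greater than $1$ and at most $1$, and choose adapted norms. Take two points in a sufficiently small neighborhood of $\xi$. If their difference has a larger first component than second, the same is true of their images under $\Gamma^2$, and the first component grows by a fixed factor greater than $1$. Two such points cannot both remain in the neighborhood forever. The points that do remain therefore lie on a Lipschitz graph of positive codimension, which is a null set.

Countably many of these neighborhoods cover all such $\xi$. As in the saddle-avoidance argument of Lee et al. (2016), it now suffices to show that preimages of null sets under $\Gamma$ are null.

*Step 4: preimages of null sets.* Since $\Gamma$ is analytic on a connected manifold, it is enough to find one point where its derivative is invertible. Its critical set is then null, and elsewhere it is a local diffeomorphism.

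Use the nonzero spectrum of $H_{w^*}$. Some $\phi_i$ lies outside $\{a_1,\dots,a_k\}$. Otherwise these two increasing lists would coincide, forcing $\eta\lambda_i=1$. Take $v$ in that mode. At $(w^*,0,v)$, the derivative of $\Gamma$ is block triangular in the order $(\tau,y,v)$. Its eigenvalues are among
$$\|Z\|,\qquad1,\qquad\frac{1-a_l/\phi_i}{\|Z\|}\quad(1\le l\le k),$$
and none of these is zero. ∎

## 5 Conclusion

We determined the limit of the renormalization factor of full-batch SSAM and, from it, the exact asymptotic rate. Near a nondegenerate minimizer, renormalization restores the learning-rate range of GD and finds the optimal learning rate of SAM whenever that value is attainable. The resulting rate is the slower of those of GD and optimally tuned SAM. Our results are asymptotic, and they do not cover mini-batch noise, momentum, or saddles with $\rho|\mu|>1/2$. It would be useful to bound the time needed to approach the limit, and to learn whether the same self-tuning occurs with momentum.

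## Appendix A. Perturbed Orbits on the Simplex

Let $\mu>0$, and suppose that $\eta\lambda_i\ne1$ for all $i$. Then $T$ is continuous on the whole simplex. At a fixed point $\alpha$, the quantity $|1-a_i/\theta(\alpha)|$ has a common value $r(\alpha)$ on the support. So there are finitely many fixed points, of two kinds:

- the vertex $i$, with $r=|1-\eta\lambda_i|$;
- a point with support $\{i,j\}$, $i<j$, with $\theta=(a_i+a_j)/2$ and $r=(a_j-a_i)/(a_j+a_i)$.

Every orbit converges to a fixed point, by Theorem 4 applied to its eventual support. The proof below uses an exit argument of Butler–McGehee type (see Hirsch et al., 2001).

**Lemma 8.** *Every fixed point $\alpha\ne p^*$ has $r(\alpha)<r(p^*)$. Every sequence in the simplex with $p^{(t+1)}-T(p^{(t)})\to0$ converges to a fixed point.*

*Proof.* For $i<j$, let $p^{ij}$ be the point $p^*$ associated with the spectrum $\lambda_i,\dots,\lambda_j$. By Corollary 5,
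$$r(p^{ij})=\max\Big\{1-\eta\lambda_i,\ \frac{a_j-a_i}{a_j+a_i},\ \eta\lambda_j-1\Big\}.$$
Let $\sigma(\alpha)$ be the maximum of $|1-\eta\lambda_l|$ over the support of $\alpha$. Every fixed point $\alpha\ne p^{ij}$ supported in $\{i,\dots,j\}$ satisfies
$$\sigma(\alpha)\le\sigma(p^{ij}),\qquad r(\alpha)<r(p^{ij}).\tag{8}$$
For the first inequality, either $p^{ij}$ charges both $i$ and $j$, or it is a vertex and $\sigma(p^{ij})=r(p^{ij})$. For the second, compare with the list of fixed points. Equality would require $\alpha$ to be the vertex $i$ in (R1), the vertex $j$ in (R4), or a point with support $\{i,j\}$. In each case $\alpha=p^{ij}$. Taking $(i,j)=(1,k)$ proves the first assertion.

The limit set $\Omega$ of the sequence is compact and forward invariant, so it contains a fixed point. Choose a fixed point $\alpha\in\Omega$ that maximizes $(\sigma,r)$ lexicographically, and suppose that the sequence does not converge to $\alpha$.

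For small $\varepsilon>0$, the sequence repeatedly comes arbitrarily close to $\alpha$ and then leaves the $\varepsilon$-ball around it. The durations of these passages tend to infinity. A diagonal limit centered at the exit times gives an exact orbit $(q_t)_{t\in\mathbb Z}$ in $\Omega$ with
$$\|q_t-\alpha\|\le\varepsilon\quad(t<0),\qquad\|q_0-\alpha\|\ge\varepsilon.$$
If $\varepsilon$ is small, all $q_t$ with $t\le0$ lie in a small closed neighborhood of $\alpha$ that contains no other fixed point. In particular, $q_0$ is not fixed.

Call mode $l$ *damped* if $|1-a_l/\theta(\alpha)|<r(\alpha)$. Near $\alpha$, the map $T$ shrinks damped coordinates by a uniform factor, so they vanish along the whole orbit. The other coordinates have nonzero multipliers there. Hence the points $q_t$, $t\le0$, have a common support, which contains that of $\alpha$. Let $i<j$ be its extreme indices, and let $\beta=\lim_{t\to\infty}q_t\in\Omega$.

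Suppose first that the spectrum $\lambda_i,\dots,\lambda_j$ is in (R1), (R3) or (R4). Lemma 1 gives $\beta=p^{ij}$, and then (8) and maximality give $\alpha=p^{ij}$. All modes strictly between $i$ and $j$ are damped, so $q_{-1}$ is supported on $\{i,j\}$. Lemma 1 now gives $\|q_0-\alpha\|<\varepsilon$, a contradiction.

Suppose next that this spectrum is in (R2), and apply Lemma 3 to it. The ratios $N_l$ stay bounded, so $\beta$ charges $i$. Since $\eta(\lambda_i+\lambda_j)<2$, we have $|1-\eta\lambda_l|<1-\eta\lambda_i$ for $i<l\le j$. Maximality therefore forces $\alpha$ to charge $i$ as well, and $\sigma(\alpha)=\sigma(\beta)$.

Inactive modes are now damped, so $E=0$ along the orbit. By (4) and (6), $V$ decreases strictly at every non-fixed point with $E=0$. As $t\to-\infty$, the sequence $V(q_t)$ is monotone and bounded. Every backward limit point $q$ thus satisfies $V(T(q))=V(q)$, so it is fixed and equals $\alpha$. Because $q_0$ is not fixed, it follows that $V(\beta)<V(\alpha)$.

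At both $\alpha$ and $\beta$, identity (5) with $u=\theta$ gives $V=-\theta-\phi_i^2/\theta$. This expression is decreasing for $\theta\ge\phi_i$, so $\theta(\beta)>\theta(\alpha)$. Consequently
$$r(\beta)=1-\frac{a_i}{\theta(\beta)}>1-\frac{a_i}{\theta(\alpha)}=r(\alpha),$$
which contradicts the choice of $\alpha$. ∎

## References

- N. Agarwal, R. Anil, E. Hazan, T. Koren and C. Zhang. Disentangling adaptive gradient methods from learning rates. arXiv:2002.11803, 2020.
- A. Agarwala and Y. Dauphin. SAM operates far from home: eigenvalue regularization as a dynamical phenomenon. *ICML*, 2023.
- H. Akaike. On a successive transformation of probability distribution and its application to the analysis of the optimum gradient method. *Ann. Inst. Statist. Math.*, 11, 1959.
- M. Andriushchenko and N. Flammarion. Towards understanding sharpness-aware minimization. *ICML*, 2022.
- P. L. Bartlett, P. M. Long and O. Bousquet. The dynamics of sharpness-aware minimization: bouncing across ravines and drifting towards wide minima. *JMLR*, 24, 2023.
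- Y. Dai, K. Ahn and S. Sra. The crucial role of normalization in sharpness-aware minimization. *NeurIPS*, 2023.
- Y.-H. Dai and X. Q. Yang. A new gradient method with an optimal stepsize property. *Comput. Optim. Appl.*, 33:73–88, 2006.
- K. van den Doel and U. Ascher. The chaotic nature of faster gradient descent methods. *J. Sci. Comput.*, 51, 2012.
- P. Foret, A. Kleiner, H. Mobahi and B. Neyshabur. Sharpness-aware minimization for efficiently improving generalization. *ICLR*, 2021.
- M. W. Hirsch, H. L. Smith and X.-Q. Zhao. Chain transitivity, attractivity, and strong repellors for semidynamical systems. *J. Dynam. Differential Equations*, 13, 2001.
- Y. Huang, Y.-H. Dai, X.-W. Liu and H. Zhang. On the asymptotic convergence and acceleration of gradient methods. *J. Sci. Comput.*, 90, 2022.
- J. D. Lee, M. Simchowitz, M. I. Jordan and B. Recht. Gradient descent only converges to minimizers. *COLT*, 2016.
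- D. Oikonomou and N. Loizou. Adaptive sharpness-aware minimization with a Polyak-type step size: a theory-grounded scheduler. arXiv:2606.01827, 2026.
- L. Pronzato, H. P. Wynn and A. A. Zhigljavsky. Asymptotic behaviour of a family of gradient algorithms in $\mathbb R^d$ and Hilbert spaces. *Math. Program.*, 107, 2006.
- C. Tan, J. Zhang, J. Liu, Y. Wang and Y. Hao. Stabilizing sharpness-aware minimization through a simple renormalization strategy. arXiv:2401.07250, 2024.
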